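\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bg}{\widehat\beta_{\mathrm{genv}}}
\newcommand{\bs}{\widehat\beta_{\mathrm{sep}}}
\newcommand{\bo}{\widehat\beta_{\mathrm{OLS}}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tQ}{\widetilde Q}

\title{The Worst-Case Prediction Risk of the\\ Groupwise Predictor Envelope Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each fixed regular parameter, the groupwise predictor envelope estimator of Osumi, Okazaki and Kawano is asymptotically at least as accurate as separate envelope fits and least squares. We determine how far this guarantee is from being uniform. Consider Gaussian data with $L\ge2$ groups, $r$ responses, $p$ predictors and known envelope dimension $q\le p/2$. As the sample size $n$ grows at fixed dimensions, $n$ times the maximal excess prediction error over a bounded parameter set has exact order $q(p+Lr+\sqrt{Lpq})$. With two groups and one response, the estimator is thus worse than both competitors by a factor of order $q$, although the model is correct. With two groups and large $p$, no choice of working dimension up to a small multiple of $p$ removes this loss, provided $q$ and $r$ are also at most that multiple. We also give finite-sample examples, with growing $q$, in which the competitors have error $O(p/n)$. The groupwise error is then at least of order $\sqrt{p/n}$ for well-conditioned predictors, and can stay away from zero when the condition number grows.
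\end{abstract}

\section{Introduction}

Envelope methods lower the variance of regression estimators by discarding variation that is unrelated to the coefficients. They were introduced for responses by \citet{CLC} and for predictors by \citet{CHS}. Their usual guarantee is pointwise: at a fixed parameter, the asymptotic variance is no larger than that of ordinary least squares (OLS).

When the observations come from several groups, one envelope can be estimated from all of them. \citet{PSZ} did this for responses, and \citet{OOK} did it for predictors. The latter proved that their groupwise estimator has no larger asymptotic variance, and no larger first-order prediction error, than separate envelope fits.

We ask how much of this guarantee survives when the supremum over parameters is taken before the limit in the sample size. Gaps between pointwise and maximal risk are familiar for estimators that select a model consistently \citep{LP}. Here, however, the estimator is maximum likelihood in a correct model of known dimension.

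Existing prediction results beyond the pointwise theory concern other estimators. \citet{CF19} treat partial least squares. \citet{JK} treat envelope estimators based on principal components, and take the envelope scores as given. \citet{FH} study a subspace shared by several covariance matrices in high dimensions, and \citet{CCK} obtain sharp rates for a subspace shared by several regression vectors. To our knowledge, the maximal risk of the groupwise envelope estimator has not been determined.

We prove three results, all for Gaussian data. First, for $L\ge2$ and $q\le p/2$, we find the large-sample maximal risk over bounded parameter sets up to absolute constants. It is within a constant factor of the OLS risk exactly when the number of groups is at least of order $q/r+q^3/(pr^2)$. Second, for two groups, we show that the loss persists under every data-driven working dimension up to $c_0p$, where $c_0$ is a small constant, $p$ is large and $q,r\le c_0p$. Third, for two groups and one response, we give a finite-sample lower bound. It yields a slower rate of convergence when $q$ grows, and inconsistency when the condition number grows as well.

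Section~\ref{sec:pre} recalls the model and defines the risk. Section~\ref{sec:main} constructs the example and states the theorems. Section~\ref{sec:con} discusses their scope. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the operator or Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is a coordinate vector. The letter $P$ denotes an orthogonal projection of $\mathbb R^p$, and $Q=I-P$, with matching accents and subscripts. The matrices $\Phi$ and $\Phi_0$ are orthonormal bases of their ranges. The letters $c,C$ denote positive absolute constants that may change between occurrences. A GOE matrix is symmetric with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

\section{Preliminaries}\label{sec:pre}

Section~\ref{sec:review} writes the estimator of \citet{OOK} in terms of projections. Section~\ref{sec:risk} expresses their guarantee as a risk bound.

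\subsection{Review of the Groupwise Predictor Envelope}\label{sec:review}

Group $\ell=1,\dots,L$ supplies $n_\ell=f_\ell n$ independent Gaussian observations $(X,Y)\in\mathbb R^p\times\mathbb R^r$ with unknown means. Its coefficient matrix is $\beta_\ell\in\mathbb R^{r\times p}$, its predictor covariance is $\Omega_\ell$, and its error covariance is $\Sigma_\ell$. Put $\theta=(\beta_\ell,\Omega_\ell,\Sigma_\ell)_\ell$ and $\vartheta=(\beta_\ell,\Omega_\ell)_\ell$. With $\bar A=\sum_\ell f_\ell A_\ell$, define the idempotent linear map
\[
\pi_P(a_\ell,A_\ell)_\ell=(a_\ell P,\;PA_\ell P+Q\bar AQ)_\ell .
\]
The groupwise model of dimension $q$ states that $\pi_P\vartheta=\vartheta$ for some $P$ of rank $q$.

Let $b_\ell$ be the OLS estimator, $S_\ell$ the sample predictor covariance, and $R_\ell$ the residual covariance. Let $\widehat\Gamma_\ell$ and $\Gamma_\ell$ be the sample and population covariances of $(X,Y)$. All divisors are $n_\ell$. The likelihood discrepancy is
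\[
D(\theta)=\sum_\ell f_\ell\, d(\widehat\Gamma_\ell,\Gamma_\ell),\qquad
d(A,A')=\tr(AA'^{-1}-I)-\log\det(AA'^{-1}).
\]
By \citet[Section 3.2]{OOK}, its minimum subject to $\pi_P\vartheta=\vartheta$ is attained at
\begin{gather}
\widehat\beta_\ell(P)=b_\ell S_\ell\Phi(\Phi^\top S_\ell\Phi)^{-1}\Phi^\top,\qquad
\widehat\Omega_\ell(P)=PS_\ell P+Q\bar SQ,\label{eq:fit}\\
R_\ell(P)=R_\ell+(\widehat\beta_\ell(P)-b_\ell)S_\ell(\widehat\beta_\ell(P)-b_\ell)^\top,\label{eq:res}
\end{gather}
and equals
\begin{equation}\label{eq:F}
F(P)=\sum_\ell f_\ell\, d(S_\ell,\widehat\Omega_\ell(P))+J(P),\qquad
J(P)=\sum_\ell f_\ell\log\frac{\det R_\ell(P)}{\det R_\ell}.
\end{equation}
Up to an additive constant, $F$ is their objective (3.6).

Let $\widehat P_k$ be any measurable global minimizer of $F$ among projections of rank $k$, and put $\widehat\beta^{(k)}=(\widehat\beta_\ell(\widehat P_k))_\ell$. The groupwise estimator is $\bg=\widehat\beta^{(q)}$. The separate estimator $\bs$ applies the same construction, with dimension $q$, to each group alone.

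\subsection{Prediction Risk}\label{sec:risk}

The part of the standardized prediction error that is due to the coefficients is
\[
\cL(\widehat\beta)=\sum_\ell f_\ell\|\widehat\beta_\ell-\beta_\ell\|_\ell^2,\qquad
\|A\|_\ell=\|\Sigma_\ell^{-1/2}A\Omega_\ell^{1/2}\|_F .
\]
We call $\cR_n(\widehat\beta,\theta)=n\E_\theta\cL(\widehat\beta)$ the risk. The OLS risk is $\sum_\ell n_\ell rp/(n_\ell-p-2)$. It is free of $\theta$ and tends to $Lrp$.

The variance formula in Theorem 1 of \citet{OOK} gives the pointwise limit
\begin{equation}\label{eq:point}
\lim_n\cR_n(\bg,\theta)=Lqr+\tr(M^\dagger M_\beta)\le Lqr+(p-q)\min(q,Lr)\le Lrp .
\end{equation}
Here, in their notation, $M_\beta=\sum_\ell f_\ell\Delta_0\otimes\eta_\ell\Sigma_\ell^{-1}\eta_\ell^\top$ is the regression part of their information matrix $M$. The first inequality holds because $0\preceq M_\beta\preceq M$ implies $\tr(M^\dagger M_\beta)\le\rank M_\beta$. Lemma~\ref{lem:ui} supplies the uniform integrability needed for the limit.

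Let $\Theta_\kappa$ consist of the parameters in the model of dimension $q$ for which $\|\beta_\ell\|\le\kappa$ and all eigenvalues of $\Omega_\ell$ and $\Sigma_\ell$ lie in $[1/\kappa,\kappa]$.

\section{Main Results}\label{sec:main}

Section~\ref{sec:ex} gives the example used in all our lower bounds. Section~\ref{sec:obj} explains why it is difficult for the groupwise estimator. Section~\ref{sec:thm} states the theorems.

\subsection{Formulation of the example}\label{sec:ex}

For $\tau,\gamma>0$, give every group the parameters
\begin{equation}\label{eq:ex}
\begin{gathered}
\Omega=\operatorname{diag}(\lambda_1,\dots,\lambda_q,1,\dots,1),\qquad \lambda_i=2e^{\gamma(i-1)},\qquad \Sigma=I_r,\\
\beta=\sqrt{\tau/n}\;e_1\,(\lambda_1^{-1/2},\dots,\lambda_q^{-1/2},0,\dots,0),
\end{gathered}
\end{equation}
where $e_1\in\mathbb R^r$. Denote this parameter by $\theta_n(\tau,\gamma)$, and let $P_0$ project onto the first $q$ coordinates.

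The $\lambda_i$ are distinct and the corresponding coefficients are nonzero. Hence the range of $P_0$ is both the common envelope and the envelope of each group. Its eigenvalues are well separated from the immaterial eigenvalue $1$, so that $M\succeq I/2$. The expression $Lqr+\tr(M^\dagger M_\beta)$ is therefore at most $Lqr+pq\tau/n$. For large $n$, the pointwise formula thus suggests the risk $Lqr$ of a known envelope. If $\gamma=1/q$, the eigenvalues of $\Omega$ lie in $[1,6]$.

\subsection{Decomposition of the objective function}\label{sec:obj}

Substituting \eqref{eq:fit} into \eqref{eq:F} gives
\begin{equation}\label{eq:dec}
F(P)=H(I)-H(P)+\Lambda(P)+J(P),
\end{equation}
where
\begin{align*}
H(P)&=\log\det(\Phi^\top\bar S\Phi)-\sum_\ell f_\ell\log\det(\Phi^\top S_\ell\Phi),\\
\Lambda(P)&=\log\det(\Phi^\top\bar S\Phi)+\log\det(\Phi_0^\top\bar S\Phi_0)-\log\det\bar S .
\end{align*}
Both terms are nonnegative. Up to scaling, $H(P)$ is the likelihood ratio statistic for equality of the covariances of $\Phi^\top X$ across groups \citep[cf.][]{Box}. It vanishes for one group.

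The groupwise objective thus rewards apparent heterogeneity, as do the covariance reducing models of \citet{CF08}. Informally, each immaterial direction in \eqref{eq:ex} can be chosen to earn a spurious reward of order $(p+\sqrt{Lpq})/n$, net of $\Lambda$. A material direction earns about $\tau/n$ through $J$. Because the $\lambda_i$ are distinct, $\Lambda$ prevents the signal from being collected into one direction. A loss of the size of the spurious reward can therefore be incurred about $q$ times, although $\beta$ has rank one.

\subsection{Theoretical properties}\label{sec:thm}

In Theorems~\ref{thm:order} and~\ref{thm:dim}, the dimensions and the proportions $f_\ell>0$ are fixed as $n\to\infty$.

\begin{theorem}[Exact order of the maximal risk]\label{thm:order}
Let $L\ge2$, $r\ge1$, $1\le q\le p/2$ and $\kappa\ge6$. Put $\psi=q(p+Lr+\sqrt{Lpq})$. There are absolute constants $c,C>0$ such that
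\[
c\psi\le\liminf_{n\to\infty}\sup_{\theta\in\Theta_\kappa}\cR_n(\bg,\theta)
\le\limsup_{n\to\infty}\sup_{\theta\in\Theta_\kappa}\cR_n(\bg,\theta)\le C\psi .
\]
The lower bound holds along $\theta_n=\theta_n(\tau,1/q)$ for some $\tau$ independent of $n$. Along the same sequence, $\limsup_n\cR_n(\bs,\theta_n)\le4Lrp$.
\end{theorem}

Division by $Lrp$ gives the following comparison.

\begin{corollary}[Cost of pooling]\label{cor}
Under the assumptions of Theorem~\ref{thm:order}, let
\[
\rho=\frac qp+\frac q{Lr}+\frac{q^{3/2}}{r\sqrt{Lp}} .
\]
For all large $n$, the maximal ratio over $\Theta_\kappa$ of the groupwise risk to the OLS risk lies between $c\rho$ and $C\rho$. The maximal ratio to the risk of the separate estimator is at least $c\rho$.
\end{corollary}

Thus the prediction error comparison in Theorem 3 of \citet{OOK} cannot be made uniform, even up to an absolute constant. For $L=2$ and $r\le q$, the factor $\rho$ has order $q/r$. Over any family of dimensions, $\rho$ is bounded if and only if $L$ is at least a constant multiple of $q/r+q^3/(pr^2)$.

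One might hope to recover the lost directions by fitting a larger envelope. The next theorem rules this out up to a fixed fraction of $p$.

\begin{theorem}[Other working dimensions]\label{thm:dim}
There are an absolute constant $c_0>0$ and a sequence $\epsilon_p\to0$ with the following property. Let $L=2$, $q,r\le c_0p$ and $\gamma>0$. Under $\theta_n(p/10,\gamma)$, for every $t>0$,
\[
\liminf_{n\to\infty}\Pr\Bigl(\max_{k\le c_0p}\|P_0\widehat P_k\|\le t\Bigr)\ge1-\epsilon_p ,
\]
and
\[
\liminf_{n\to\infty}\,n\E\min_{k\le c_0p}\cL(\widehat\beta^{(k)})\ge(1-\epsilon_p)\frac{pq}{10}.
\]
\end{theorem}

The minimum is inside the expectation, so the bound covers BIC, cross-validation and oracle choices of $k\le c_0p$. The value $pq/10$ is the risk of the estimator $\widehat\beta=0$. The limiting OLS risk is $2rp$.

The signal in these two theorems tends to zero with $n$. The last theorem shows that this is not essential.

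\begin{theorem}[Finite samples]\label{thm:fin}
For every $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $L=2$, $r=1$, $n_1=n_2$ and $\gamma>0$, and suppose that
\[
C_\epsilon\le q\le p/C_\epsilon,\qquad n\ge C_\epsilon\, p\,(q+\gamma^{-2}).
\]
Under $\theta_n(p/2,\gamma)$, with probability at least $1-\epsilon$,
\[
\cL(\bg)\ge\frac{pq}{20n},\qquad \cL(\bs)\le\frac{9p}{n},\qquad \cL(\bo)\le\frac{3p}{n}.
\]
\end{theorem}

Fix $\epsilon$, let $q\to\infty$ with $p\ge C_\epsilon q$, and take the smallest admissible $n$. For $\gamma=1/q$, the condition number of $\Omega$ is below $6$ and $n$ has order $pq^2$. With probability at least $1-\epsilon$, the groupwise loss is then at least of order $\sqrt{p/n}$, while the other two losses are $O(p/n)$.

For $\gamma=q^{-1/2}$, the condition number is about $2e^{\sqrt q}$ and $n$ has order $pq$. The signal-to-noise ratio $pq/(2n)$ is then of constant order. With probability at least $1-\epsilon$, the groupwise loss is at least a tenth of it, while the other two losses are $O(1/q)$. So the groupwise estimator is inconsistent along this sequence.

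\section{Conclusion}\label{sec:con}

For Gaussian data with $L\ge2$ and $q\le p/2$, we found the large-sample maximal risk of the groupwise predictor envelope estimator over $\Theta_\kappa$, up to absolute constants. The pointwise results of \citet{OOK} remain valid, but they can understate this risk by a factor of order $p$. The excess comes from the reward for covariance heterogeneity in the likelihood.

The groups in our example have identical distributions, and we do not claim that pooling is harmful when their material covariances differ strongly. The results concern the global minimizer that defines the estimator, whereas a numerical search may return another local minimizer. The sharp constant in Theorem~\ref{thm:order} and the range $q>p/2$ remain open.

\begin{thebibliography}{99}
\bibitem[Anderson et al.(2010)]{AGZ} Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.
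\bibitem[Bai and Yin(1988)]{BY} Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Ann. Probab.} 16, 863--875.
\bibitem[Box(1949)]{Box} Box, G. E. P. (1949). A general distribution theory for a class of likelihood criteria. \emph{Biometrika} 36, 317--346.
\bibitem[Cai et al.(2026)]{CCK} Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
\bibitem[Cook and Forzani(2008)]{CF08} Cook, R. D. and Forzani, L. (2008). Covariance reducing models: an alternative to spectral modelling of covariance matrices. \emph{Biometrika} 95, 799--812.
\bibitem[Cook and Forzani(2019)]{CF19} Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. \emph{Ann. Statist.} 47, 884--908.
\bibitem[Cook et al.(2013)]{CHS} Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. \emph{J. R. Stat. Soc. B} 75, 851--877.
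\bibitem[Cook et al.(2010)]{CLC} Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20, 927--960.
\bibitem[Dudley(1978)]{Dud} Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 899--929.
\bibitem[Franks and Hoff(2019)]{FH} Franks, A. M. and Hoff, P. (2019). Shared subspace models for multi-group covariance estimation. \emph{J. Mach. Learn. Res.} 20. arXiv:1607.03045.
\bibitem[Jacobson and Kwon(2025)]{JK} Jacobson, T. and Kwon, O.-R. (2025). Envelope-guided regularization for improved prediction in high-dimensional multivariate regression. arXiv:2501.11791.
\bibitem[Leeb and P\"otscher(2008)]{LP} Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142, 201--211.
\bibitem[Osumi et al.(2026)]{OOK} Osumi, S., Okazaki, A. and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.
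\bibitem[Park et al.(2017)]{PSZ} Park, Y., Su, Z. and Zhu, H. (2017). Groupwise envelope models for imaging genetic analysis. \emph{Biometrics} 73, 1243--1253.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Voiculescu(1979)]{Voi} Voiculescu, D. (1979). Some results on norm-ideal perturbations of Hilbert space operators. \emph{J. Operator Theory} 2, 3--37.
\bibitem[Warren(1968)]{War} Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\bibitem[Zhang and Kileel(2023)]{ZK} Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}

We use the standard bounds for singular values of Gaussian matrices, concentration on the sphere, and the Hanson--Wright, Dudley and Davis--Kahan inequalities \citep[see][]{Ver}. We also use two limit theorems.
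\begin{itemize}
\item For an $s\times s$ GOE matrix $N$ and $s\to\infty$, the empirical spectral distribution of $N/\sqrt s$ converges in probability to the semicircle law on $[-2,2]$, and $\|N\|/\sqrt s\to2$ in probability \citep[Chapter 2]{AGZ}. The second, fourth and sixth moments of this law are $1$, $2$ and $5$.
\item If $W$ is a standard $s\times s$ Wishart matrix with $\nu$ degrees of freedom, $s\to\infty$ and $s/\nu\to0$, then $(W-\nu I)/\sqrt{\nu s}$ has the same limiting spectral distribution \citep{BY}.
\end{itemize}

\section{Auxiliary results}

The dimensions and the $f_\ell$ are fixed in this section.

\subsection{Uniform integrability}

\begin{lemma}\label{lem:ui}
For $\widehat\beta=\bg$ and $\widehat\beta=\bs$, we have $\limsup_n\sup_\theta\E_\theta\{n\cL(\widehat\beta)\}^2<\infty$. The supremum is over the whole model of dimension $q$.
\end{lemma}

\begin{proof}
The matrices $V_\ell=\Gamma_\ell^{-1/2}\widehat\Gamma_\ell\Gamma_\ell^{-1/2}$ are scaled Wishart matrices whose law is free of $\theta$. Put $D=D(\theta)=\sum_\ell f_\ell d(V_\ell,I)$. We have $\Omega_\ell\preceq\|V_\ell^{-1}\|S_\ell$, and monotonicity of Schur complements gives $R_\ell\preceq\|V_\ell\|\Sigma_\ell$.

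For either estimator, comparison with the true parameter shows that the projection $P$ fitted to group $\ell$ satisfies $\log\{\det R_\ell(P)/\det R_\ell\}\le D/f_\ell$. Since $\det(I+A)\ge1+\tr A$ for $A\succeq0$, equation \eqref{eq:res} yields
\[
\|\widehat\beta_\ell-b_\ell\|_\ell^2\le\|V_\ell\|\|V_\ell^{-1}\|(e^{D/f_\ell}-1)
\le\|V_\ell\|\|V_\ell^{-1}\|(D/f_\ell)e^{D/f_\ell}.
\]
The identity
\[
d(\widehat\Gamma_\ell,\Gamma_\ell)=d(S_\ell,\Omega_\ell)+d(R_\ell,\Sigma_\ell)+\|\Sigma_\ell^{-1/2}(b_\ell-\beta_\ell)S_\ell^{1/2}\|_F^2
\]
gives $\|b_\ell-\beta_\ell\|_\ell^2\le\|V_\ell^{-1}\|D/f_\ell$.

The inequality $x-1-\log x\le(x-1)^2/x$ gives $D\le\sum_\ell\|V_\ell^{-1}\|\|V_\ell-I\|_F^2$. Also $e^D\le\prod_\ell e^{\tr V_\ell}/\det V_\ell$. Every fixed moment of $\|V_\ell^{-1}\|$, $\sqrt n\|V_\ell-I\|_F$ and $e^{\tr V_\ell}$ is bounded for large $n$. H\"older's inequality finishes the proof.
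\end{proof}

\subsection{Quadratic approximation}

Let the true parameters $\theta_n$ converge to a limit $\theta_*$ with positive definite covariances. On tuples of $r\times p$ matrices $a_\ell$ and symmetric matrices $A_\ell$, define
\begin{align*}
|(a_\ell,A_\ell)_\ell|^2&=\sum_\ell\bigl(\|a_\ell\|_F^2+\tfrac12\|A_\ell\|_F^2\bigr),\\
T(a_\ell,A_\ell)_\ell&=\bigl(\sqrt{f_\ell}\,\Sigma_{*\ell}^{-1/2}a_\ell\Omega_{*\ell}^{1/2},\ \sqrt{f_\ell}\,\Omega_{*\ell}^{-1/2}A_\ell\Omega_{*\ell}^{-1/2}\bigr)_\ell .
\end{align*}
With $y=(b_\ell,S_\ell)_\ell$, the vector $\sqrt nT(y-\vartheta_n)$ converges in law to a vector $\xi$ that is standard Gaussian for $|\cdot|$. By Skorokhod's representation, applied to the $\sqrt n(V_\ell-I)$, we may assume that it converges almost surely.

Stack the regression components of $\xi$ into an $Lr\times p$ matrix $\Xi$. Transform its $L$ symmetric components by an orthogonal $L\times L$ matrix with first row $(\sqrt{f_\ell})_\ell$. This gives a pooled component $N_0$ and contrasts $N_1,\dots,N_{L-1}$. They are independent GOE matrices, independent of the standard Gaussian matrix $\Xi$.

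Let $\cZ_k$ be the compact set of projections $P$ of rank $k$ with $\pi_P\vartheta_*=\vartheta_*$. Such a $P$ commutes with every $\Omega_{*\ell}$, and $Q\Omega_{*\ell}^{1/2}$ does not depend on $\ell$. Hence $\Pi_P=T\pi_PT^{-1}$ is the orthogonal projection
\[
\Xi\mapsto\Xi P,\qquad N_0\mapsto PN_0P+QN_0Q,\qquad N_i\mapsto PN_iP\quad(i\ge1).
\]
Define $h(P)=\frac12\sum_{i=1}^{L-1}\|PN_iP\|_F^2$ for every projection $P$. For $P\in\cZ_k$,
\begin{equation}\label{eq:Pi}
|\Pi_P\xi|^2=\|\Xi P\|_F^2+h(P)+\tfrac12\|N_0\|_F^2-\|PN_0Q\|_F^2 .
\end{equation}
Finally, put $\mu_n(P)=\sqrt nT(\vartheta_n-\pi_P\vartheta_n)$.

\begin{lemma}\label{lem:quad}
Let $P=P_n$ be random projections of rank $k$. Then $nF(P)=O_p(1)$ if and only if $\mu_n(P)=O_p(1)$. In that case there are $\tP\in\cZ_k$ with $P-\tP=o_p(1)$. For any such $\tP$, we have $\Pi_{\tP}\mu_n(P)=o_p(1)$ and
\begin{align}
nF(P)&=|\mu_n(P)+\xi-\Pi_{\tP}\xi|^2+o_p(1),\label{eq:q1}\\
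\sqrt nT(\widehat\vartheta(P)-\vartheta_n)&=\Pi_{\tP}\xi-\mu_n(P)+o_p(1),\label{eq:q2}
\end{align}
where $\widehat\vartheta(P)$ is the fit \eqref{eq:fit}.
\end{lemma}

\begin{proof}
The condition $\mu_n(P)=O_p(1)$ is equivalent to $y-\pi_Py=O_p(n^{-1/2})$. The components of $y-\pi_Py$ are $b_\ell Q=(b_\ell-\widehat\beta_\ell(P))Q$ and $S_\ell-\widehat\Omega_\ell(P)$. If $nF(P)=O_p(1)$, both are $O_p(n^{-1/2})$ by \eqref{eq:res} and \eqref{eq:F}.

Conversely, suppose $y-\pi_Py=O_p(n^{-1/2})$. Then $b_\ell Q$ and $QS_\ell P$ are $O_p(n^{-1/2})$, so
\[
\widehat\beta_\ell(P)-b_\ell P=b_\ell QS_\ell\Phi(\Phi^\top S_\ell\Phi)^{-1}\Phi^\top=O_p(n^{-1}).
\]
Thus $\widehat\vartheta(P)=\pi_Py+O_p(n^{-1})$. A Taylor expansion of \eqref{eq:F} gives $nF(P)=n|T(y-\pi_Py)|^2+o_p(1)$, which is $O_p(1)$.

Moreover $\vartheta_*-\pi_P\vartheta_*=o_p(1)$, so $\tP$ exists by compactness of the Grassmannian. By continuity, $T\pi_PT^{-1}=\Pi_{\tP}+o_p(1)$. Writing $y=\vartheta_n+(y-\vartheta_n)$ now gives \eqref{eq:q1} and \eqref{eq:q2}. The remaining claim follows from $T\pi_PT^{-1}\mu_n(P)=0$.
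\end{proof}

\subsection{Two maximal inequalities}

The first inequality combines Warren's theorem with the random separation argument of \citet{Dud}. Related covering bounds, which contain the logarithm of the ambient dimension, are given by \citet{ZK}.

\begin{lemma}\label{lem:max}
(a) Let $g$ be a polynomial map of degree at most $4$ from $\mathbb R^m$ to a Euclidean space, and let $\xi$ be standard Gaussian in that space. Then
\[
\E\sup_{x:g(x)\ne0}\langle g(x),\xi\rangle^2/|g(x)|^2\le Cm .
\]
(b) Fix $P_*$ of rank $q$ and an integer $0\le j\le q$. Let $h_j^*$ be the supremum of $h(P)-h(P_*)$ over $P$ of rank $q$ with $\rank(P-P_*)\le2j$. Then
\[
\E(h_j^*)^2\le Cj^2(p+\sqrt{Lpq})^2 .
\]
\end{lemma}

\begin{proof}
(a) Suppose that $K\ge e^m$ of the unit vectors $g(x)/|g(x)|$ are $\delta$-separated, where $0<\delta\le2$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $u=\lceil2\pi\delta^{-1}\log K\rceil$ hyperplanes give the $K$ vectors distinct sign patterns without zeros.

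By \citet{War}, $u\ge m$ polynomials of degree at most $4$ in $m$ variables have at most $(16eu/m)^m$ such patterns. Hence $z=m^{-1}\log K$ satisfies $e^z\le Cz/\delta$, and so $\log K\le Cm\log(C/\delta)$. Dudley's inequality and Gaussian concentration prove (a).

(b) Assume $j\ge1$, and take two admissible projections with $\|P_1-P_2\|\le\delta$. The difference $h(P_1)-h(P_2)$ is a centered Gaussian quadratic form. Since
\[
P_1\otimes P_1-P_2\otimes P_2=(P_1-P_2)\otimes P_1+P_2\otimes(P_1-P_2)
\]
and $\rank(P_1-P_2)\le4j$, its matrix has operator norm at most $2\delta$ and Frobenius norm at most $4\delta\sqrt{Lqj}$. By the Hanson--Wright inequality,
\begin{equation}\label{eq:hw}
\Pr\bigl\{|h(P_1)-h(P_2)|>C\delta(\sqrt{Lqjx}+x)\bigr\}\le2e^{-x}.
\end{equation}
Each $P-P_*$ equals $A_1A_2^\top$ for $p\times2j$ matrices of norm at most $1$. Covering these factors shows that the admissible set has $2^{-i}$-nets, in operator norm, with at most $\exp\{C(i+1)jp\}$ points.

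Chain along these nets, starting from $P_*$. At level $i$, apply \eqref{eq:hw} to all links with $x=C'(i+1)jp+t$, where $C'$ is a large absolute constant. With probability at least $1-e^{-t}$, summation over $i$ gives
\[
h_j^*\le C\{\sqrt{Lqj(jp+t)}+jp+t\}.
\]
Since $h_j^*\ge0$, integration over $t$ proves (b).
\end{proof}

\section{The limiting objective function in the example}

Fix $\tau$ and $\gamma$, and let $\theta_n=\theta_n(\tau,\gamma)$. The limit $\theta_*$ has zero coefficients, so $\cZ_k$ consists of the projections of rank $k$ that commute with $\Omega$. Each is a sum $P=P'+P''$ of a coordinate projection $P'=PP_0$ and a projection $P''=PQ_0$. Let $j(P)=q-\rank P'$ count the omitted material coordinates.

Let $B$ stack the matrices $\sqrt{nf_\ell}\,\beta\Omega^{1/2}$. Its first $q$ columns have squared norm $\tau$, and its other columns vanish. For $P\in\cZ_k$, define
\[
\Psi(P)=\|(B+\Xi)P\|_F^2+h(P)-\|P''N_0(Q_0-P'')\|_F^2 .
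\]

\begin{lemma}\label{lem:lim}
For each $k$ there are $\tP_k\in\cZ_k$ such that $\widehat P_k-\tP_k=o_p(1)$,
\[
\Psi(\tP_k)=\max_{\cZ_k}\Psi+o_p(1),\qquad
n\cL(\widehat\beta^{(k)})=\|\Xi\tP_k\|_F^2+\tau j(\tP_k)+o_p(1).
\]
Moreover, $\limsup_n\cR_n(\bs,\theta_n)\le4Lrp$.
\end{lemma}

\begin{proof}
Let $P$ and $\tP$ be as in Lemma~\ref{lem:quad}. The regression component of $\mu_n(P)$ is $B\tQ+o_p(1)$, its contrasts vanish, and its pooled component is
\[
E_n=\sqrt n\,\Omega^{-1/2}(P\Omega Q+Q\Omega P)\Omega^{-1/2}.
\]
So \eqref{eq:q1} reads
\begin{equation}\label{eq:lim}
nF(P)=\|(B+\Xi)\tQ\|_F^2+h(I)-h(\tP)+\tfrac12\|E_n+\tP N_0\tQ+\tQ N_0\tP\|_F^2+o_p(1).
\end{equation}

Since $E_n=O_p(1)$, we have $\Omega P-P\Omega=O_p(n^{-1/2})$. Its upper right block is $(\Omega-I)P_0PQ_0$, so $P_0PQ_0=O_p(n^{-1/2})$. Therefore
\[
Q_0E_nQ_0=-2\sqrt n\,Q_0P(\Omega-I)PQ_0=o_p(1).
\]
Keeping only the lower right block, we see that the term containing $E_n$ in \eqref{eq:lim} is at least $\|\tP''N_0(Q_0-\tP'')\|_F^2+o_p(1)$.

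This bound is attained for any prescribed random $\tP\in\cZ_k$. Let $N_0^\circ$ be $N_0$ with the entries $(i,i')$ for which $\Omega_{ii}=\Omega_{i'i'}$ set to zero. Choose a skew-symmetric $K$ with $\Omega K-K\Omega=-\Omega^{1/2}N_0^\circ\Omega^{1/2}$, and set $P=e^{K/\sqrt n}\tP e^{-K/\sqrt n}$. Then
\[
E_n=-\tP N_0^\circ\tQ-\tQ N_0^\circ\tP+o_p(1),\qquad
\tP(N_0-N_0^\circ)\tQ=\tP''N_0(Q_0-\tP''),
\]
which gives equality.

Apply this construction to a maximizer of $\Psi$, and compare the result with $\widehat P_k$. This shows that $nF(\widehat P_k)=O_p(1)$ and proves the claim about $\Psi$. By \eqref{eq:q2}, $n\cL(\widehat\beta^{(k)})=\|\Xi\tP_k-B\tQ_k\|_F^2+o_p(1)$, which is the stated formula.

For the separate estimator, apply the construction with $\tP=P_0$ to group $\ell$ alone. There are no contrasts, and $BQ_0=0$. So $n_\ell$ times the minimum of that group's objective is at most $\|\Xi_\ell\|_F^2+o_p(1)$, where $\Xi_\ell$ is its block of $\Xi$. By \eqref{eq:res} and \eqref{eq:F}, the same bound holds for $n_\ell\|\widehat\beta_{\ell,\mathrm{sep}}-b_\ell\|_\ell^2$. Also $n_\ell\|b_\ell-\beta\|_\ell^2=\|\Xi_\ell\|_F^2+o_p(1)$. Hence $n\cL(\bs)\le4\|\Xi\|_F^2+o_p(1)$, and Lemma~\ref{lem:ui} allows us to take expectations.
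\end{proof}

\section{Proof of Theorem~\ref{thm:order}}

Put $a=p+\sqrt{Lpq}$, so that $\psi=q(a+Lr)$.

\paragraph{Upper bound.}
By compactness, it suffices to consider $\theta_n\to\theta_*$ in $\Theta_\kappa$, together with projections $P_n\to P_*$ of rank $q$ such that $\mu_n(P_n)=0$. Lemma~\ref{lem:quad} applies to $P_n$. It also applies to $\widehat P_q$, because $F(\widehat P_q)\le F(P_n)$. With $\mu=\mu_n(\widehat P_q)$, this inequality becomes
\[
|\mu|^2\le-2\langle\mu,\xi\rangle+|\Pi_{\tP}\xi|^2-|\Pi_{P_*}\xi|^2+o_p(1).
\]
Let $\zeta_n=\sup_P|\langle\mu_n(P),\xi\rangle|/|\mu_n(P)|$, taken over projections of rank $q$, with $0/0=0$. The map $\Phi\mapsto\mu_n(\Phi\Phi^\top)$ is a polynomial of degree at most $4$ in $pq$ variables. Thus $\E\zeta_n^2\le Cpq$ for every $n$, by Lemma~\ref{lem:max}(a).

From \eqref{eq:Pi} and $2|\mu|\zeta_n\le|\mu|^2/2+2\zeta_n^2$, we get
\[
|\mu|^2\le4\zeta_n^2+2\bigl(q\|\Xi\|^2+h_q^*+\|P_*N_0Q_*\|_F^2\bigr)+o_p(1).
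\]
By \eqref{eq:q2}, $n\cL(\bg)\le2q\|\Xi\|^2+2|\mu|^2+o_p(1)$. Now $\E\|\Xi\|^2\le C(p+Lr)$, $\E h_q^*\le Cqa$ and $\E\|P_*N_0Q_*\|_F^2=q(p-q)$. Lemma~\ref{lem:ui} therefore gives $\limsup_n\cR_n(\bg,\theta_n)\le C\psi$.

\paragraph{Reduction for the lower bound.}
For fixed $\tau$ and large $n$, the parameter $\theta_n(\tau,1/q)$ lies in $\Theta_6$. The claim about $\bs$ is in Lemma~\ref{lem:lim}.

Either $\tP_q=P_0$ or $j(\tP_q)\ge1$. By the same lemma,
\[
n\cL(\bg)\ge\min(\|\Xi P_0\|_F^2,\tau)+o_p(1).
\]
Since $\|\Xi P_0\|_F^2\sim\chi^2_{Lqr}$, the choice $\tau=Lqr$ gives the lower bound $cLqr$. This suffices if $a\le2K_0Lr$, where $K_0\ge64$ is a large absolute constant. Assume henceforth that $a>2K_0Lr$. This forces $p>K_0$, and it remains to prove the lower bound $cqa$.

\paragraph{A competing subspace.}
Put $s=p-q\ge p/2$ and $m=\lceil\delta_0q\rceil$, where $\delta_0\le1/4$ is a small absolute constant. Then $m/s\le\delta_0+2/K_0$. Let $P_1=P'+P''$, where $P'$ projects onto the first $q-m$ coordinates and $P''\preceq Q_0$ has rank $m$. We choose $P''$ as a function of the contrasts. Independence then gives
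\begin{equation}\label{eq:gain}
\E\{\Psi(P_1)-\Psi(P_0)\}=\E\{h(P_1)-h(P_0)\}-m(s-m)-\tau m .
\end{equation}
We have
\[
h(P_1)=\sum_{i=1}^{L-1}\bigl(\tfrac12\|P'N_iP'\|_F^2+\|P'N_iP''\|_F^2+\tfrac12\|P''N_iP''\|_F^2\bigr),
\]
and $h(P_0)$ has the same form with $P_0-P'$ in place of $P''$. Corresponding terms have equal means whenever $P''$ is independent of the block of $N_i$ involved.

If $Lq\le K_0p$, let $P''$ project onto the top $m$ eigenvectors of the lower right $s\times s$ block of $N_1$. For small $\delta_0$ and large $K_0$, the semicircle law shows that the $m$th largest eigenvalue of this block exceeds $1.9\sqrt s$ with probability at least $0.9$. Hence $\E\|P''N_1P''\|_F^2\ge3ms$. The right side of \eqref{eq:gain} is then at least
\[
\tfrac32ms-\tfrac12m(m+1)-m(s-m)-\tau m\ge\tfrac12ms-\tau m .
\]
In this case $a\le(1+\sqrt{K_0})p$.

If $Lq>K_0p$, then $q\ge2$, since $q=1$ would give $a\le2L$. Thus
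\[
\nu=(L-1)(q-m)\ge Lq/4\ge K_0s/4 .
\]
On the range of $Q_0$, the matrix $W=\sum_{i\ge1}Q_0N_iP'N_iQ_0$ is standard Wishart with $\nu$ degrees of freedom. Let $P''$ project onto its top $m$ eigenvectors. The quantity $\tr(P''W)-(m/s)\tr W$ is nonnegative. For small $\delta_0$ and large $K_0$, the Bai--Yin theorem shows that it exceeds $m\sqrt{\nu s}$ with probability at least $1/2$. The right side of \eqref{eq:gain} is therefore at least
\[
\tfrac12m\sqrt{\nu s}-ms-\tau m\ge\tfrac14m\sqrt{\nu s}-\tau m .
\]
In this case $\sqrt{\nu s}\ge\sqrt{Lpq/8}\ge a/6$.

In both cases, \eqref{eq:gain} is at least $(2c_1a-\tau)m$ for an absolute constant $c_1>0$. Choose $\tau=c_1a$. Then
\[
\E\{\Psi(P_1)-\Psi(P_0)\}\ge c_1\delta_0qa .
\]

\paragraph{The number of omitted coordinates.}
Use Lemma~\ref{lem:max}(b) with $P_*=P_0$. If $P\in\cZ_q$ and $j(P)\le j$, then $\rank(P-P_0)\le2j$, and
\[
\Psi(P)-\Psi(P_0)\le Y_j:=h_j^*+j\|\Xi\|^2 .
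\]
Since $Lr\le a$, we have $\E Y_j^2\le Cj^2a^2$. By Lemma~\ref{lem:lim},
\[
\Psi(P_1)-\Psi(P_0)\le Y_j+Y_q\mathbf 1\{j(\tP_q)>j\}+o_p(1).
\]
The left side is integrable and does not depend on $n$, and $Y_j,Y_q\ge0$. Dominated convergence and the Cauchy--Schwarz inequality give
\[
c_1\delta_0qa\le Cja+Cqa\,\liminf_n\bigl[\Pr\{j(\tP_q)>j\}\bigr]^{1/2}.
\]
Take $j=\lfloor\delta_1q\rfloor$ for a small absolute constant $\delta_1>0$. Then $\liminf_n\Pr\{j(\tP_q)>\delta_1q\}\ge c$. Since $n\cL(\bg)\ge\tau j(\tP_q)+o_p(1)$, we conclude that $\liminf_n\cR_n(\bg,\theta_n)\ge cqa$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:dim}}

We show that any material coordinate can be profitably exchanged for an immaterial direction. Put $s=p-q$. For $i=0,1$, let $A_i$ be the lower right block of $N_i$, divided by $\sqrt s$. Let $\mathcal U$ be the span of the top $\lfloor c_0p\rfloor+1$ eigenvectors of $A_1$.

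Fix a small $\delta>0$, and then take $c_0$ small enough. Consider the following bounds, for all unit vectors $u\in\mathcal U$ and all $i\le q$:
\begin{gather}
\|A_0\|,\|A_1\|\le2+\delta,\qquad \|A_1u-2u\|\le\delta,\label{eq:e1}\\
|u^\top A_0^2u-1|,\ |u^\top A_0^4u-2|,\ |u^\top A_0^6u-5|\le\delta,\label{eq:e2}\\
\|N_1e_i\|^2\le(1+\delta)p,\qquad \|(B+\Xi)e_i\|^2\le(0.1+\delta)p .\label{eq:e3}
\end{gather}
They hold on an event $\mathcal A$ whose probability tends to one as $p\to\infty$, uniformly in $q,r\le c_0p$.

Indeed, \eqref{eq:e1} follows from the GOE limit theorem. The bounds \eqref{eq:e3} follow from chi-squared tails and a union bound. For \eqref{eq:e2}, condition on $\mathcal U$ and on the eigenvalues of $A_0$. Its eigenvectors remain Haar distributed. When $\|A_0\|\le3$, concentration on the sphere shows that, for fixed $u$, each quadratic form in \eqref{eq:e2} is within $\delta/4$ of the corresponding normalized trace, except with probability $2e^{-c\delta^2s}$. A $1/4$-net with at most $9^{\dim\mathcal U}$ points makes this uniform in $u$, with error $\delta/2$. The normalized traces converge to $1$, $2$ and $5$.

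Work on $\mathcal A$. For a unit vector $u\in\mathcal U$, put $z=(A_0^2-I)u$ and $v=u-z/9$. Up to errors $O(\delta)$,
\[
u^\top z=0,\qquad \|z\|^2=1,\qquad \|v\|^2=\tfrac{82}{81},\qquad \|A_0v\|^2=\tfrac{65}{81},\qquad v^\top A_1v\ge2-\tfrac2{81}.
\]
In particular, the linear map $u\mapsto v$ is injective. Since $\frac12(160/82)^2-65/82>1.1109$, every unit vector $v$ in its image satisfies, for small $\delta$,
\begin{equation}\label{eq:swap}
\tfrac12(v^\top A_1v)^2-\|A_0v\|^2\ge1.11 .
\end{equation}

Let $k\le c_0p$, and suppose that the range of $P\in\cZ_k$ contains $e_i$ for some $i\le q$. The image above has dimension greater than $k$, so it contains a unit vector $v$ with $Pv=0$. Removing $e_ie_i^\top$ from $P$ lowers $\Psi$ by at most $(1.1+2\delta)p$, by \eqref{eq:e3}.

Now add $vv^\top$. This does not lower the regression term of $\Psi$. It raises $h$ by at least $\frac s2(v^\top A_1v)^2$, and it raises the subtracted term by at most $s\|A_0v\|^2$. By \eqref{eq:swap}, the exchange raises $\Psi$ by at least
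\[
1.11s-(1.1+2\delta)p\ge p/200
\]
when $\delta$ and $c_0$ are small.

By Lemma~\ref{lem:lim}, the probability that $\mathcal A$ occurs and $P_0\tP_k\ne0$ for some $k\le c_0p$ therefore tends to zero as $n\to\infty$. When $P_0\tP_k=0$, the same lemma gives $P_0\widehat P_k=o_p(1)$ and $n\cL(\widehat\beta^{(k)})\ge pq/10+o_p(1)$. Both assertions follow. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fin}}

It suffices to show that the three bounds hold with probability tending to one along every sequence with
\[
q\to\infty,\qquad q/p\to0,\qquad p(q+\gamma^{-2})/n\to0 .
\]
Indeed, if no $C_\epsilon$ existed, the counterexamples would form such a sequence. Matrix remainders below are in operator norm.

\paragraph{Approximation of $H$.}
Write $W_\ell=\Omega^{-1/2}S_\ell\Omega^{-1/2}=2G_\ell^\top G_\ell/n$, where $G_1,G_2$ are independent standard Gaussian $(n/2-1)\times p$ matrices. Then $\|W_\ell-I\|=O_p(\sqrt{p/n})$. Put $\bar W=(W_1+W_2)/2$ and $E=(W_1-W_2)/2$.

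With $G_\pm=(G_1\pm G_2)/\sqrt2$, we have $nE=G_+^\top G_-+G_-^\top G_+$. The $p\times p$ matrix $G_0=(G_+^\top G_+)^{-1/2}G_+^\top G_-$ is standard Gaussian. Hence
\[
\sqrt nE=N+o_p(\sqrt p),\qquad N=(G_0+G_0^\top)/\sqrt2,
\]
and $N$ is a GOE matrix.

For $P$ of rank $q$, let $U$ and $U_0$ be orthonormal bases of the ranges of $\Omega^{1/2}P$ and $\Omega^{1/2}Q$. Then $H(P)=-\frac12\log\det(I-E_U^2)$, where
\[
E_U=(U^\top\bar WU)^{-1/2}U^\top EU(U^\top\bar WU)^{-1/2}.
\]
Consequently, uniformly in $P$,
\begin{equation}\label{eq:H}
nH(P)=\tfrac12\|U^\top NU\|_F^2+o_p(pq)\le(2+o_p(1))pq .
\end{equation}
Also $\Lambda(P)=-\sum_i\log(1-\widehat\rho_i^2)$, where the $\widehat\rho_i$ are the singular values of
\[
(U^\top\bar WU)^{-1/2}U^\top\bar WU_0(U_0^\top\bar WU_0)^{-1/2}.
\]

\paragraph{A competing subspace.}
Let $G$ stack $G_1$ and $G_2$. The matrix $\widetilde E=\bar W^{-1/2}E\bar W^{-1/2}$ is a function of the polar factor $G(G^\top G)^{-1/2}$, so it is independent of $\bar W=G^\top G/n$. Let $P_1\preceq Q_0$ project onto the top $q$ eigenvectors of the lower right block of $\widetilde E$. We have $\sqrt n\widetilde E=N+o_p(\sqrt p)$ and $q/p\to0$. The semicircle law and \eqref{eq:H} therefore give $nH(P_1)=(2+o_p(1))pq$.

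For $P_1$, the matrix $(U,U_0)$ is orthogonal and can be chosen independently of $\bar W$. Thus $U^\top\bar WU_0$ has the law of a fixed off-diagonal block of $\bar W$. Conditioning on the corresponding $q$ columns of $G$ shows that $n$ times the squared Frobenius norm of such a block is $(1+o_p(1))\chi^2_{q(p-q)}$. Since $\max_i\widehat\rho_i=o_p(1)$, we get $n\Lambda(P_1)=(1+o_p(1))pq$.

Next, $R_\ell=1+o_p(1)$, $\beta\Omega\beta^\top=pq/(2n)$, and
\begin{equation}\label{eq:ols}
n_\ell\|(b_\ell-\beta)S_\ell^{1/2}\|^2\sim\chi_p^2 .
\end{equation}
As $q\to\infty$, it follows that, for every $P$,
\[
0\le nJ(P)\le nJ(0)\le\frac n2\sum_\ell b_\ell S_\ell b_\ell^\top/R_\ell=(\tfrac12+o_p(1))pq .
\]

From now on, $P=\widehat P_q$, and $U,U_0$ refer to this projection. By \eqref{eq:dec} and $F(P)\le F(P_1)$, we have $nH(P)-n\Lambda(P)\ge(\frac12-o_p(1))pq$. Together with \eqref{eq:H}, this gives
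\begin{equation}\label{eq:two}
\|U^\top NU\|_F^2\ge(1-o_p(1))pq,\qquad \Lambda(P)=O_p(pq/n).
\end{equation}
The identity $N=P_0NP_0+Q_0N+P_0NQ_0$ yields
\[
\|U^\top NU\|_F\le O_p(q)+(3+o_p(1))\sqrt p\,\|Q_0U\|_F .
\]
Hence $\|Q_0U\|_F^2\ge(\frac19-o_p(1))q$, that is,
\begin{equation}\label{eq:tr}
q^{-1}\tr(P_0UU^\top)\le\tfrac89+o_p(1).
\end{equation}

\paragraph{From omitted dimensions to omitted signal.}
Let $w=q^{-1/2}(e_1+\dots+e_q)$. We show that $\|U^\top w\|^2$ differs from the left side of \eqref{eq:tr} by $o_p(1)$. The argument is a finite-dimensional relative of the commutator obstructions of \citet{Voi}.

Let $\rho_i$ be the singular values of $U^\top U_0$. By \eqref{eq:two},
\[
\Bigl(\sum_i\rho_i^2\Bigr)^{1/2}\le\|\bar W\|\Lambda(P)^{1/2}+\sqrt q\,\|\bar W-I\|=O_p(\sqrt{pq/n}).
\]
The matrix $Z=\Omega^{1/2}P\Omega^{-1/2}$ is the oblique projection onto the span of $U$ along the span of $U_0$. In the basis given by the principal angles between these spaces,
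\[
\|Z-UU^\top\|_F^2=\sum_i\frac{\rho_i^2}{1-\rho_i^2}=O_p(pq/n).
\]
Thus $\|Z-Z^\top\|_F^2=O_p(pq/n)$ as well.

For $i,j\le q$, we have $Z_{ij}=P_{ij}\sqrt{\lambda_i/\lambda_j}$. Since $P$ is symmetric,
\[
w^\top Zw-\frac{\tr(P_0Z)}q=\frac1{2q}\sum_{\substack{i,j\le q\\ i\ne j}}(Z_{ij}-Z_{ji})\coth\frac{\gamma(i-j)}2 .
\]
Because $\coth^2x\le1+x^{-2}$, the squared hyperbolic cotangents sum to at most $q^2+14q\gamma^{-2}$. By the Cauchy--Schwarz inequality, the right side is
\[
O_p\bigl(\sqrt{p(q+\gamma^{-2})/n}\bigr)=o_p(1).
\]
Replacing $Z$ by $UU^\top$ changes the left side by $o_p(1)$. So \eqref{eq:tr} gives $\|U^\top w\|^2\le\frac89+o_p(1)$.

Finally, $\Omega^{1/2}\beta^\top=\sqrt{pq/(2n)}\,w$, whereas $\Omega^{1/2}\widehat\beta_\ell(P)^\top$ lies in the span of $U$. Therefore
\[
\cL(\bg)\ge\frac{pq}{2n}\bigl(1-\|U^\top w\|^2\bigr)\ge\Bigl(\frac1{18}-o_p(1)\Bigr)\frac{pq}n .
\]

\paragraph{The other two estimators.}
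Equation \eqref{eq:ols} gives $\cL(\bo)=(2+o_p(1))p/n$.

For the separate fit in group $\ell$, let $P_2$ project onto the top $q$ eigenvectors of $S_\ell$. For that group alone, $H\equiv0$ and $\Lambda(P_2)=0$. By \eqref{eq:dec}, the fitted residual variance is at most $R_\ell(P_2)$. Hence, by \eqref{eq:res},
\[
\|(\widehat\beta_{\ell,\mathrm{sep}}-b_\ell)S_\ell^{1/2}\|\le\|b_\ell Q_2S_\ell^{1/2}\|
\le\|(b_\ell-\beta)S_\ell^{1/2}\|+\|\beta\|\,\|P_0Q_2\|\,\|Q_2S_\ell^{1/2}\| .
\]
The Courant--Fischer theorem gives $\|Q_2S_\ell^{1/2}\|^2\le\|Q_0S_\ell Q_0\|\le\|W_\ell\|$. Since $\Omega\succeq I$, we also have $\|S_\ell^{-1}-\Omega^{-1}\|\le\|W_\ell^{-1}-I\|$. The eigenvalues of $\Omega^{-1}$ on the ranges of $P_0$ and $Q_0$ are separated by at least $1/2$. The Davis--Kahan inequality thus gives $\|P_0Q_2\|=O_p(\sqrt{p/n})$.

As $\|\beta\|\to0$, the last term in the display is $o_p(\sqrt{p/n})$. With \eqref{eq:ols} and the triangle inequality, we obtain $\|\widehat\beta_{\ell,\mathrm{sep}}-\beta\|_\ell^2\le(4+o_p(1))p/n_\ell$. Hence $\cL(\bs)\le(8+o_p(1))p/n$. \hfill$\square$

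\end{document}
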